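# Sampled-data design for robust control of many qubits with a shared detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long the sampling period can be when $n$ uncertain qubits share one detector that returns $b$ bits per sample. The controller has no auxiliary system and acts only at the sampling instants, where any instantaneous collective operation is allowed. Each qubit must meet a fixed fidelity, coherence or purity requirement in the mean over the outcomes. The uncertainties are local and bounded, and they may react to past outcomes. For finite-dimensional systems with convex domains, we prove that a minimax entropy gain is a lower bound on $b/n$, and that this bound is sharp for large $n$ under a strict feasibility condition. For qubits we obtain closed-form upper bounds on the period in the closed case and under amplitude damping, phase damping and depolarizing decoherence. They are asymptotically attained whenever $b/n\to0$, even if $b=1$. For closed qubits, and for open qubits without Hamiltonian uncertainty, they are asymptotically attained uniformly in $b$. With $b$ fixed, the optimal period has order $n^{-1/2}$ for closed qubits and $n^{-1}$ under decoherence, and we determine the constants.

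## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$, $b$, $T$ | number of systems, bits per sample, sampling period |
| $\sigma_{x,y,z}$, $I_{x,y,z}$ | Pauli matrices, $I_j=\sigma_j/2$ |
| $(x,y,z)$ | Bloch vector |
| $\log$, $S$, $h$ | base-2 logarithm, von Neumann entropy, binary entropy |
| $g_\Phi(\rho)$ | entropy gain $S(\Phi(\rho))-S(\rho)$ of a channel $\Phi$ |
| $\epsilon$, $\omega$, $\Gamma$ | bounds on transverse field, longitudinal field and coupling strength |
| $p_0$, $\lambda_0$ | allowed probability of failure, $\lambda_0=h'(p_0)=\log\frac{1-p_0}{p_0}$ |

## I. Introduction

Periodic measurement can hold an uncertain quantum system near a desired state. Building on sliding mode control [2], Dong, Petersen and Rabitz [1] designed sampling periods that guarantee the fidelity, coherence or purity of one qubit with bounded uncertainties in its Hamiltonian and its coupling strength. For a closed qubit their period is $\arccos(1-2p_0)/\epsilon$. Related guarantees have since been given for model predictive control [3].

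The reason for seeking long periods in [1] is that samples are costly. This suggests asking how many such qubits one detector can serve. Visiting $n$ qubits in turn divides the period by $n$. A collective measurement, however, can act on every qubit while returning only a few bits. We determine asymptotically the largest period that this allows.

In classical control, such questions are answered by data-rate theorems [4], [5]. Touchette and Lloyd [6] showed that one bit of information removes at most one additional bit of entropy, and quantum versions appear in [8], [9]. Recently, Leighton *et al.* [7] bounded the information rate needed to maintain a classical steady state by an entropy rate of the uncontrolled dynamics, and studied protocols that approach the bound. Entropy differences also determine the work cost of implementing a known channel [10]. Our necessary condition uses the same entropy balance. We know of no earlier matching construction for worst-case uncertain quantum dynamics, and of no earlier determination of the optimal period for a shared detector.

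The main difficulty arises when $b$ is much smaller than $n$. A qubit then waits many periods between corrections, and a Hamiltonian uncertainty can make its errors add in amplitude. Random decoupling pulses [16] prevent this only if they are hidden from the uncertainty. Our controller has no private randomness, so we hide the pulse sequence in a few of the noisy qubits and renew it at a negligible cost in bits.

Several ingredients are borrowed. Pauli operations controlled by an encoded ancilla in superposition were used for error prevention by Erez *et al.* [15], and Zeno protection by parity checks is in [14]. We also use universal compression [11] and the typicality of random subspaces [12], [13].

Section II formulates the problem, Section III presents the methods and results, Section IV contains the proofs, and Section V concludes.

## II. Control problem formulation

A register consists of $n$ noninteracting copies of the qubit of [1]. We work in the frame rotating with the free Hamiltonian, which changes neither the uncertainty bounds nor the requirements below. Between samples each qubit obeys

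$$
\dot\rho=-i[H_\Delta(t),\rho]+\gamma_t\,\mathfrak D(\rho),\qquad H_\Delta(t)=\omega(t)I_z+\epsilon_x(t)I_x+\epsilon_y(t)I_y. \tag{1}
$$

The coefficients are measurable and satisfy $|\omega(t)|\le\omega$, $\epsilon_x^2(t)+\epsilon_y^2(t)\le\epsilon^2$ and $|\gamma_t-\gamma_0|\le\gamma\le\gamma_0$. Put $\Gamma=\gamma_0+\gamma$. There are four cases.

- **A) No decoherence:** $\mathfrak D=0$.
- **B) Amplitude damping:** $\mathfrak D(\rho)=\sigma_-\rho\sigma_+-\frac12\{\sigma_+\sigma_-,\rho\}$, where $\sigma_-=\sigma_+^\dagger=|1\rangle\langle0|$.
- **C) Phase damping:** $\mathfrak D(\rho)=\sigma_z\rho\sigma_z-\rho$.
- **D) Depolarizing decoherence:** $\mathfrak D(\rho)=\sum_{j=x,y,z}(\sigma_j\rho\sigma_j-\rho)$.

We assume $\epsilon>0$ in Case A and $\Gamma>0$ in Cases B–D.

**Definition 1.** An *$(n,b,T)$ design*, with integer $b\ge1$, starts from $|0\rangle^{\otimes n}$. At each time $kT$, $k=0,1,\dots$, it applies measurement operators $\{M_y\}_{y\in\{0,1\}^b}$ to the register, where $\sum_yM_y^\dagger M_y=I$. These operators may depend on the *record*, which is the list of outcomes obtained so far. No control acts between samples.

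Instantaneous unitary control following a measurement is included in $M_y$. The uncertainties may differ from qubit to qubit, and in each period they may depend on the record at the start of that period. Let $\rho_j(t)$ be the reduced state of qubit $j$ given the record, and let $\mathbb E$ denote the mean over records.

**Definition 2.** Fix $0<p_0<\frac12$. A design is *robust* if, for all admissible uncertainties, all qubits $j$ and all times in every period, including both endpoints,

$$
\begin{aligned}
\mathbb E\,\langle0|\rho_j|0\rangle&\ge1-p_0&&\text{in Cases A and B},\\
\mathbb E\,(x_j^2+y_j^2)&\ge\bar C=(1-2p_0)^2&&\text{in Case C},\\
\mathbb E\,\mathrm{tr}\,\rho_j^2&\ge\bar P=\tfrac12[1+(1-2p_0)^2]&&\text{in Case D}.
\end{aligned}
$$

The *optimal period* $T^*(n,b)$ is the supremum of the periods of robust designs.

These are the indices that define the sliding mode domains of [1], required here in the mean. In Cases A and B the condition says that any qubit, inspected at any fixed time, fails with probability at most $p_0$. In all limits below, $p_0$ and the uncertainty bounds are fixed.

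## III. Main Methods and Results

### A. The data rate for a given period

The first result applies to $n$ copies of any $N$-level system. Suppose that in each period an uncertainty $u$, from a fixed set, produces channels $\Phi^u_t$, $0\le t\le T$, on one system. Let $\mathcal D$ be a closed convex set of Hermitian matrices of unit trace. In this subsection, robustness means $\mathbb E\rho_j(t)\in\mathcal D$ for all $j$, $t$ and uncertainties. Cases A and B are of this form.

Call a state $\rho$ *safe* if $\Phi_t^u(\rho)\in\mathcal D$ for all $u$ and $t$. Call it *strictly safe* if, for some $\mu>0$, $\mathcal D$ contains every unit-trace Hermitian matrix within $\mu$ of any $\Phi_t^u(\rho)$ in trace norm. Let $\Sigma$ be the set of safe states and $\mathcal C$ the closed convex hull of the channels $\Phi^u_T$. Define

$$
\mathcal R(T)=\min_{\rho\in\Sigma}\ \max_{\Phi\in\mathcal C}\ \big[S(\Phi(\rho))-S(\rho)\big], \tag{2}
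$$

with $\mathcal R(T)=\infty$ if $\Sigma$ is empty.

**Theorem 3.**

(i) Every robust $(n,b,T)$ design satisfies $b/n\ge\mathcal R(T)$.

(ii) Suppose that a strictly safe state exists and that $R>\max\{\mathcal R(T),0\}$. Then a robust $(n,b,T)$ design exists for all sufficiently large $n$ and all $b\ge Rn$.

The design divides the register into groups. Each group is kept in a large subspace whose states all look locally like a product of copies of a safe mixed state. Each sample extracts just enough information to return the group to that subspace.

### B. Optimal sampling periods

For $R>0$, define $p_R\in[0,p_0)$ by

$$
h(p_R)=\max\{h(p_0)-R,\,0\},
$$

and define $T(R)$ by Table 1.

**Table 1.** Sampling periods at $R$ bits per qubit per sample.

| Case | $T(R)$ | Asymptotic form as $R\to0$ |
|---|---|---|
| A | $\dfrac1\epsilon\arccos\dfrac{1-2p_0}{1-2p_R}$ | $\dfrac2\epsilon\sqrt{\dfrac{R}{(1-2p_0)\lambda_0}}$ |
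| B | $\dfrac1\Gamma\ln\dfrac{1-p_R}{1-p_0}$ | $\dfrac{R}{\Gamma(1-p_0)\lambda_0}$ |
| C | $\dfrac1{2\Gamma}\ln\dfrac{1-2p_R}{1-2p_0}$ | $\dfrac{R}{\Gamma(1-2p_0)\lambda_0}$ |
| D | $\dfrac1{4\Gamma}\ln\dfrac{1-2p_R}{1-2p_0}$ | $\dfrac{R}{2\Gamma(1-2p_0)\lambda_0}$ |

The last column follows from $p_0-p_R\sim R/\lambda_0$.

**Theorem 4.**

(i) In all four cases, $T^*(n,b)\le T(b/n)$ for every $n$ and $b$.

(ii) In all four cases, $T^*(n,b)/T(b/n)\to1$ along every sequence with $b\ge1$ and $b/n\to0$.

(iii) In Case A, and in Cases B–D with $H_\Delta\equiv0$, $T^*(n,b)/T(b/n)\to1$ as $n\to\infty$, uniformly in $b\ge1$.

Taking $b=1$ in (ii) gives the answer for a yes/no detector.

**Corollary 5.** In Case A, as $n\to\infty$,

$$
T^*(n,1)\sim\frac{2}{\epsilon\sqrt{n\,(1-2p_0)\log\frac{1-p_0}{p_0}}}.
$$

In Cases B–D, $T^*(n,1)$ is asymptotic to the last column of Table 1 with $R=1/n$, whatever the fixed values of $\epsilon$ and $\omega$.

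*Remark 1.* The two sources of error in (1) load the detector differently. Asymptotically, doubling the sampling frequency quadruples the number of closed qubits that can be served, but only doubles the number of decohering qubits.

*Remark 2.* For $R\ge h(p_0)$, Table 1 reduces to the single-qubit periods denoted $T_c$, $T_a''$, $T_p''$ and $T_d$ in [1]. Under the assumptions of (iii), $h(p_0)$ bits per qubit per sample are therefore asymptotically necessary and sufficient to retain those periods. For $p_0=0.01$ this is about $0.081$ bits.

*Remark 3.* The converse bounds use only uncertainties that ignore the record. Hence the ability of the uncertainties to react to outcomes does not affect the limits in Theorem 4. The constructions use only projective measurements followed by unitary control.

### C. A simple design and an illustrative example

The designs behind Theorem 4 use entangling unitaries and require large $n$. The order $n^{-1/2}$, with a smaller constant, can be reached much more simply. It cannot be reached by acting on boundedly many qubits at a time.

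**Proposition 6.** Consider Case A.

(i) At each sample, measure the parity $\sigma_z^{\otimes n}$ and also $\sigma_z$ of one qubit, taken in cyclic order. Flip that qubit if it is found in $|1\rangle$. For every $n$, this design has $b=2$ and is robust with $T=\arccos(1-2p_0/n)/\epsilon$.

(ii) Suppose that every $M_y$ of a robust design acts on at most $k<(1-p_0)n$ qubits. Then $T\le\pi k/\big(\epsilon[(1-p_0)n-k]\big)$.

*Example 1.* Take $p_0=0.01$ and $\epsilon=0.2$, for which the single-qubit period in [1] is $1.0017$. With $b=2$ the periods are as follows.

| $n$ | Two qubits at a time, in turn | Proposition 6(i) | Upper bound $T(2/n)$ |
|---|---|---|---|
| $10^2$ | $2.00\times10^{-2}$ | $0.100$ | $0.544$ |
| $10^4$ | $2.00\times10^{-4}$ | $0.0100$ | $0.0555$ |
| $10^6$ | $2.00\times10^{-6}$ | $0.00100$ | $0.00555$ |

Theorem 4 shows that the last column is asymptotically exact. It gives no rate of convergence.

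## IV. Proof of the Main Results

We use standard entropy inequalities [17] and Sion's minimax theorem [18]. The latter says that $\sup\inf=\inf\sup$ for a continuous concave–convex function on a product of convex sets, one of which is compact.

### A. Proof of Theorem 3(i)

The gain $g_\Phi(\rho)$ is concave in $\Phi$. It is convex in $\rho$, because it equals minus the conditional entropy of the environment given the output in an isometric dilation of $\Phi$.

**Lemma 7.** Suppose that, given the record, every system undergoes the same channel $\Phi$ in every period. Let $\rho_{j,k}$ be the conditional state of system $j$ just after sample $k$. Then, for every $k_0\ge1$,

$$
\frac1{nk_0}\sum_{k<k_0}\sum_{j=1}^n\mathbb E\,g_\Phi(\rho_{j,k})\le\frac bn+\frac{\log N}{k_0}.
$$

*Proof.* Let $\varrho$ be a register state with marginals $\rho_j$. The quantity $\sum_jS(\rho_j)-S(\varrho)$ is the relative entropy of $\varrho$ with respect to $\bigotimes_j\rho_j$, so it cannot increase under $\Phi^{\otimes n}$. Hence

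$$
S(\Phi^{\otimes n}(\varrho))-S(\varrho)\ge\sum_jg_\Phi(\rho_j).
$$

Next, $\varrho=\sum_y\sqrt\varrho M_y^\dagger M_y\sqrt\varrho$, and the $y$th term has the same spectrum as $M_y\varrho M_y^\dagger$. The entropy of a mixture of $2^b$ states exceeds their mean entropy by at most $b$. Thus a sample lowers the mean conditional entropy by at most $b$.

Sum these two inequalities over $k_0$ periods. The result follows because the register entropy lies in $[0,n\log N]$. ∎

Now let $\Phi$ be a finite mixture of channels $\Phi_T^u$. Draw the uncertainties from this mixture, independently for each system and period. Conditioning on the record alone puts us in the setting of Lemma 7.

Each $\mathbb E\rho_{j,k}$ is safe. Indeed, any realization of the earlier uncertainties can be continued by any $u$, so the mean state for that realization is safe, and $\Sigma$ is convex. Convexity of $g_\Phi$ and the limit $k_0\to\infty$ now give

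$$
\min_{\rho\in\Sigma}g_\Phi(\rho)\le b/n .
$$

By uniform continuity this holds for all $\Phi\in\mathcal C$. The minimax theorem yields $\mathcal R(T)\le b/n$. ∎

### B. Proof of Theorem 3(ii)

The following lemma uses the random-subspace method of [12], [13]. For a single-system observable $A$, write $\bar A=m^{-1}\sum_{i=1}^mA_i$.

**Lemma 8.** Let $\rho$ be a state and $\delta>0$. For all large $m$ there is a subspace $\mathcal Q\subset(\mathbb C^N)^{\otimes m}$ with $\dim\mathcal Q\ge2^{m(S(\rho)-\delta)}$ such that every state supported on $\mathcal Q$ has the following properties.

(a) Its two-system marginals are within $\delta$ of $\rho\otimes\rho$ in trace norm.

(b) After any product channel $\bigotimes_i\Psi_i$, a measurement of $\bar A$ exceeds $m^{-1}\sum_i\mathrm{tr}(A\Psi_i(\rho))$ by more than $\kappa>0$ with probability at most $4\|A\|^2(m^{-1}+\delta)/\kappa^2$.

*Proof.* For pure $\rho$, the support of $\rho^{\otimes m}$ satisfies (a).

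Otherwise, take the span of all strings of eigenvectors of $\rho$ with fixed frequencies, each within $1/m$ of the corresponding eigenvalue. Its dimension is $D=2^{m(S(\rho)+o(1))}$. Its maximally mixed state $\pi$ has two-system marginals $\rho\otimes\rho+O(1/m)$. Let $\mathcal Q$ be a uniformly random subspace of this span with dimension $d=\lceil2^{m(S(\rho)-\delta)}\rceil=o(D)$.

Let $B$ be Hermitian with $\|B\|\le1$, and let $\psi$ be a uniform unit vector in the span. Lévy's lemma [13] gives

$$
\Pr\big\{|\langle\psi|B|\psi\rangle-\mathrm{tr}(\pi B)|>\theta\big\}\le2e^{-c_0D\theta^2}
$$

for an absolute constant $c_0>0$. The unit sphere of $\mathbb C^d$ has a $\frac14$-net of at most $9^{2d}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net.

Take a union bound over the net and over $O(m^2)$ operators $B$ that form bases of the two-system observables. For fixed $\theta$, the failure probability is at most $O(m^2)9^{2d}e^{-c_0D\theta^2}$, which tends to zero. Choosing $\theta$ small proves (a).

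For (b), put $a_i=\mathrm{tr}(A\Psi_i(\rho))$ and $B_i=\Psi_i^\dagger(A)-a_iI$. Then $\|B_i\|\le2\|A\|$ and $\mathrm{tr}(\rho B_i)=0$. In the second moment of $\sum_i(A_i-a_i)$, each diagonal term is at most $4\|A\|^2$. Each other term is the initial expectation of $B_i\otimes B_j$, which is at most $4\|A\|^2\delta$ by (a). Chebyshev's inequality completes the proof. ∎

We divide the register into *rows* of $m$ systems. If there is a remainder, one row is enlarged to a size below $2m$. Lemma 8 applies to that row too, and each operation on it costs $O(m)$ bits, so we write the estimates for size $m$. Two operations on a row will be used.

- **Cooling from a subspace $\mathcal W$.** Split $\mathcal W$ into $\lceil\dim\mathcal W/\dim\mathcal Q\rceil$ orthogonal pieces of dimension at most $\dim\mathcal Q$. Measure the projections onto these pieces and onto $\mathcal W^\perp$. The outcome $\mathcal W^\perp$ is an *overflow*. After any other outcome, map the observed piece unitarily into $\mathcal Q$. If $\dim\mathcal W/\dim\mathcal Q\le2^{mr}$ with $r\ge0$, this takes at most $mr+3$ bits.
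- **Reset.** Measure in the product basis and map the result unitarily into $\mathcal Q$. This takes $\lceil m\log N\rceil$ bits.

Mix a minimizer in (2) with a small amount of a strictly safe state. This gives a strictly safe $\rho$, with some margin $\mu$, such that $\max_\Phi g_\Phi(\rho)<R$. Put

$$
S_+=\max\Big\{S(\rho),\ \max_{\Phi\in\mathcal C}S(\Phi(\rho))\Big\},\qquad6\kappa=R-S_++S(\rho)>0 .
$$

For every state $\rho'$ we have $S(\rho')=\inf_\varsigma[-\mathrm{tr}(\rho'\log\varsigma)]$, where $\varsigma$ ranges over positive definite states. The expression is linear in $\rho'$ and convex in $\varsigma$. By the minimax theorem, a single $A=-\log\varsigma$ satisfies

$$
\mathrm{tr}(A\Phi(\rho))\le S_++\kappa\qquad\text{for all }\Phi\in\mathcal C .
$$

Let $\mathcal W$ be the spectral subspace on which $\bar A\le S_++2\kappa$. Since $\mathrm{tr}\,2^{-m\bar A}=1$, its dimension is at most $2^{m(S_++2\kappa)}$.

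Fix an integer $J\ge(1+\log N)/\kappa$, and take $\delta\le\kappa$ and $m\ge3/\kappa$. At time zero, prepare every row in $\mathcal Q$. At sample $k\ge1$, reset the rows whose index is congruent to $k$ modulo $J$, and cool the others. The number of bits is at most

$$
n\Big(S_+-S(\rho)+3\kappa+\frac3m+\frac{1+\log N}J\Big)+O(m)\le n(R-\kappa)+O(m),
$$

which is at most $Rn$ for large $n$.

A row that has not overflowed since its last reset or preparation starts each period in $\mathcal Q$. Conditioning on the outcomes for other rows cannot enlarge its support. Given the record, the next period acts as a product channel. By Lemma 8(b), the next cooling overflows with probability at most $\xi=4\|A\|^2(m^{-1}+\delta)/\kappa^2$.

Thus, in any period, a given row starts in $\mathcal Q$ except with probability at most $J\xi$. It follows that $\mathbb E\rho_j(t)$ is within $\delta+2J\xi$ of a mixture of states $\Phi^u_{t'}(\rho)$ with $0\le t'\le T$. Choose $\delta$ small and then $m$ large so that $\delta+2J\xi\le\mu$. Convexity of $\mathcal D$ gives robustness. ∎

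### C. Proof of Theorem 4(i)

From now on, let $Z=\sigma_x$ in Case C and $Z=\sigma_z$ otherwise. Write

$$
p(\rho)=\tfrac12\big(1-\mathrm{tr}(\rho Z)\big),\qquad\rho[p]=\tfrac12\big(I+(1-2p)Z\big).
$$

Let $\beta$ be $\cos\epsilon T$, $e^{-\Gamma T}$, $e^{-2\Gamma T}$ and $e^{-4\Gamma T}$ in Cases A–D, respectively. Define an affine map $\Lambda$ of slope $\beta$ by

$$
1-\Lambda(p)=\beta(1-p)\ \text{ in Case B},\qquad1-2\Lambda(p)=\beta(1-2p)\ \text{ otherwise}. \tag{3}
$$

Consider a robust design and put $R=b/n$. We will show that $\epsilon T<\pi/2$ in Case A, and find $p^-\in[0,p_0]$ such that

$$
\Lambda(p^-)=p_0,\qquad R\ge h(p_0)-h(p^-). \tag{4}
$$

Then $p^-\ge p_R$, so $\Lambda(p_R)\le p_0$. This is the assertion $T\le T(R)$.

*Cases A and B.* In Case A, let $\Phi$ be the equal mixture of the evolutions under $H_\Delta=\pm\epsilon I_x$. In Case B, let it be the evolution with $H_\Delta=0$ and $\gamma_t=\Gamma$. By Theorem 3(i), some safe state has $g_\Phi\le R$. Both $\Sigma$ and $g_\Phi$ are convex and invariant under conjugation by $Z$, so we may take this state to be $\rho[p]$.

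Safety gives $p\le p_0$ and $\Lambda(p)\le p_0$. In Case A it also gives $(1-2p)\cos\epsilon t\ge1-2p_0$ for all $t\le T$, so $\epsilon T<\pi/2$. Since $\Lambda(q)\ge q$ for $q\le\frac12$, there is $p^-\in[p,p_0]$ with $\Lambda(p^-)=p_0$.

For $0<q\le p^-$, the function $g_\Phi(\rho[q])=h(\Lambda(q))-h(q)$ has derivative $\beta h'(\Lambda(q))-h'(q)\le0$. Hence $R\ge g_\Phi(\rho[p])\ge g_\Phi(\rho[p^-])$, which is (4).

*Cases C and D.* Here the domains are not convex, and we use Lemma 7 directly with $H_\Delta=0$ and $\gamma_t=\Gamma$. A state with Bloch vector $\mathbf r$ has entropy

$$
1-\sum_{k\ge1}a_k|\mathbf r|^{2k},\qquad a_k=\frac1{2k(2k-1)\ln2}.
$$

Let $w=x^2+y^2$ in Case C and $w=|\mathbf r|^2$ in Case D. One period multiplies $w$ by $\beta^2$ and preserves $|\mathbf r|^2-w\ge0$. Therefore

$$
g_\Phi(\rho)\ge F(w):=\sum_{k\ge1}a_k(1-\beta^{2k})w^k .
$$

The function $F$ is increasing and convex. Define $p^-$ by $1-2p^-=(1-2p_0)/\beta$. Robustness at the end of a period requires $\mathbb Ew\ge(1-2p^-)^2$ at its start. In particular, $p^-\ge0$. Lemma 7 and Jensen's inequality give

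$$
R\ge F\big((1-2p^-)^2\big)=h(p_0)-h(p^-).\qquad∎
$$

### D. Proof of Theorem 4(ii)

In this subsection, bit strings refer to the eigenbasis of $Z$, with $0$ denoting eigenvalue $+1$. Put $\tau=T^2$ in Case A and $\tau=T$ otherwise. In Cases A–D, respectively, let $v(p)$ be

$$
\tfrac14\epsilon^2(1-2p)_+,\qquad\Gamma(1-p),\qquad\Gamma(1-2p)_+,\qquad2\Gamma(1-2p)_+ ,
$$

and write $v_0=v(p_0)$.

Below, $K$ denotes constants that depend only on $p_0$ and the bounds in (1). The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to0$. They may depend on the design parameters $s,J,\delta,m,L$, but not on $n$, $b$ or the uncertainties.

Every one-period channel $\Phi$ of a qubit satisfies

$$
-K\tau\le p(\Phi(\rho[q]))-q\le\tau v(q)+o(\tau),\qquad0\le q\le1. \tag{5}
$$

In Case A, the polar angle of the Bloch vector changes at speed at most $\epsilon$. The middle expression therefore equals $(1-2q)q'$ with $0\le q'\le\sin^2(\epsilon T/2)$. In Cases B–D, expand (1) to first order and use $\mathrm{tr}(Z[H_\Delta,\rho[q]])=0$.

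Fix $0<\eta<1$. We will show that, for all small $T$ and large $n$, the condition

$$
b\ge(1+\eta)\,n\tau v_0\lambda_0 \tag{6}
$$

allows a design with $\mathbb E\,p(\rho_j(t))\le p_0$ for all $j$ and $t$. Such a design is robust, by Jensen's inequality in Cases C and D. The last column of Table 1 solves $\tau v_0\lambda_0=R$. Taking equality in (6), letting $\eta\to0$ and using part (i) will therefore prove (ii).

#### 1) The design

For a small $s>0$, put

$$
p_1=p_0-sv_0-3s^{5/4},\qquad p_2=p_0-s^{5/4}.
$$

Let $\mathcal Q$ be given by Lemma 8 for $\rho[p_1]$. Let $\mathcal W$ be the span of the strings of weight at most $p_2m$, so that $\dim\mathcal W\le2^{mh(p_2)}$. Choose the pieces used in cooling to be spanned by strings.

*Schedule.* Set aside two *keys* of $\ell$ qubits each, and divide the other qubits into rows. Divide time into *blocks* of $L$ periods. A block uses the $L$ samples that end its periods. Put $M=\lfloor s/(L\tau)\rfloor$.

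Row $r$ is *served* in the blocks congruent to $r$ modulo $M$, and *rests* in the others. The service is a reset in blocks congruent to $r$ modulo $JM$, and a cooling otherwise. The bits of the outcome are commuting observables. They are measured during the block, and the unitary is applied at its end. An invalid outcome string counts as an overflow.

*Keys.* Fix an integer $a$ with $2^{-a}<p_0$, and let $\nu$ be the least multiple of $a$ with $2^\nu>2mL$. Choose distinct nonzero vectors $f_{k,i}\in\mathbb F_2^\nu$ for $k\le L$ and $i\le2m$. For a uniform *seed* $c\in\mathbb F_2^\nu$, the bits

$$
\chi_{k,i}(c)=c\cdot f_{k,i}
$$

are uniform and pairwise independent.

To encode $c$, split it into $a$-bit digits, replace each digit by its indicator vector of length $2^a$, and repeat every bit three times. The resulting word $w(c)$ has length $\ell=3\cdot2^a\nu/a\le K\log(2mL)$. Distinct words differ in at least six places. Each position equals $1$ for a fraction $2^{-a}$ of the seeds. By the distance property, there is a unitary $V$ with

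$$
V|e\rangle=2^{-\nu/2}\sum_c|w(c)\oplus e\rangle\qquad\text{for all strings }e\text{ of weight at most }2. \tag{7}
$$

The two keys are *active* in alternate blocks. While a key is inactive, each of its qubits is measured once and returned to $|0\rangle$. At the end of that block, $V$ is applied to the key.

The active key controls the following operation, applied at both the start and the end of the $k$th period of the block. For each basis string of the key, let $w(c)$ be the nearest word, with ties broken by a fixed rule. Apply $Z^{\chi_{k,i}(c)}$ to qubit $i$ of every resting row, for all $i$. This controlled operation is unitary and uses no measurement.

At time zero, prepare the rows in $\mathcal Q$, the first active key in $V|0\cdots0\rangle$, and the other key in $|0\cdots0\rangle$.

#### 2) The number of bits

The parameters are fixed in the order $s,J,\delta,m,L$. We require

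$$
h(p_2)-h(p_1)\le\Big(1+\frac\eta8\Big)sv_0\lambda_0,\qquad\max\Big\{\frac1J,\ \delta+\frac3m\Big\}\le\frac\eta8\,sv_0\lambda_0 .
$$

The first inequality holds for all small $s$. Further smallness conditions on $s$, $\delta$ and $1/m$ appear in step 5, and they do not involve $L$.

Since $s/M=L\tau(1+o(1))$, condition (6) shows that, for small $T$, one block needs at most

$$
\frac nM\Big(1+\frac{3\eta}8\Big)sv_0\lambda_0+Km+\ell\le\Big(1-\frac\eta4\Big)Lb+Km+\ell
$$

bits. The term $Km$ covers rounding and the enlarged row. Since $\ell$ grows only logarithmically in $L$, we can choose $L$ with $Km+\ell\le\eta L/4$. As $b\ge1$, the required bits then fit into the $L$ samples.

#### 3) The keys act as hidden random seeds

A *life cycle* of a key runs from the return of its qubits to $|0\rangle$, through $V$ and an active block, to their next measurement. It spans at most three blocks. We may regard each life cycle as using fresh qubits.

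Without noise, the mean of $p(\rho_j)$ for a key qubit is $0$ or $2^{-a}$. Noise during the life cycle changes this by $O(T)$. The key qubits therefore meet the requirement for small $T$.

In an *ideal* life cycle, a uniform seed $c$ is drawn and kept out of the record. The bit flips $w(c)$ replace $V$, and the operators $Z^{\chi_{k,i}(c)}$ are applied directly.

**Lemma 9.** Making one life cycle ideal changes the joint state of the rows and the record, at any time, by $O(T^3)$ in trace norm. This holds whether or not other life cycles are ideal.

*Proof.* Treat the record as a classical register. The process is then a composition of channels, even when the uncertainties depend on the record.

Write the evolution of each key qubit in each period as $\mathrm{id}+E$, where $E$ is controlled by the record and has diamond norm $O(T)$. There are at most $3L\ell$ such factors. Expand their product in both processes. The terms with three or more factors $E$ have total norm $O(T^3)$.

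In any other term, the noise touches a set $\mathcal S$ of at most two key qubits. Before $V$, the key part is a combination of operators $|e\rangle\langle e'|$ with $e,e'$ supported on $\mathcal S$. By (7), $V$ produces a sum over pairs $(c,c')$, each with weight $2^{-\nu}$.

In the $(c,c')$ summand, the ket continues to agree with $w(c)$ outside $\mathcal S$, and the bra with $w(c')$. They are therefore decoded as $c$ and $c'$. If $c\ne c'$, they differ at a qubit outside $\mathcal S$, and the summand vanishes when that qubit is measured or traced out. The summands with $c=c'$ give exactly the corresponding term of the ideal process. ∎

Fix a row and a time $t$. Let $t_0$ be the end of its last completed reset, or $0$ if there is none. Make two modifications:

- Make ideal every life cycle whose active block starts in $[t_0,t]$.
- Switch off the noise on this row during that reset and all its subsequent services up to time $t$.

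There are $O(M)$ such life cycles and at most $J+1$ such services. The total error is $O(MT^3)+O(T)=O(T)$, because $M=O(T^{-2})$. It is enough to study the modified process.

In a block of this process, the current seed affects only the active key and the resting rows. Only the other key and the served rows are measured, and the noise is local. Hence **the current seed is independent of the earlier seeds and of the record up to the end of the block**. In particular, it is independent of the uncertainties used in that block.

#### 4) The evolution during a rest

A rest of the row is a run of fewer than $M$ consecutive resting blocks. Given the seeds and the record, qubit $i$ undergoes a single-qubit channel during the rest. Let $q_i$ be the value of $p(\cdot)$ obtained by applying this channel, up to the current time, to $\rho[p_1]$. Put $\bar q=m^{-1}\sum_iq_i$.

**Lemma 10.** For small $T$, conditionally on the history before the rest,

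$$
\mathbb Eq_i\le p_1+sv_0+Ks^{3/2}
$$

at every time in the rest. At its end,

$$
\Pr\{\bar q>p_1+sv_0+Ks^{3/2}\}\le\frac K{ms^2}.
$$

*Proof.* Consider one block. Let $\mathbb E'$ average over its seed, with the earlier seeds and the record through the end of the block fixed. Let $\Delta_i$ be the increment of $q_i$ in the block, and let $\mathcal Z$ denote conjugation by $Z$.

In period $k$, qubit $i$ undergoes $\mathcal Z^{\chi_{k,i}}\Phi_k\mathcal Z^{\chi_{k,i}}$, where $\Phi_k=\mathrm{id}+O(T)$ does not depend on the seed. Expand the composition about the identity. By pairwise independence, its mean equals the composition of the channels $\frac12(\Phi_k+\mathcal Z\Phi_k\mathcal Z)$, up to $O(T^3)$.

Each of these averaged channels sends any state with $p(\rho)=q$ to one whose $p$-value is $p(\Phi_k(\rho[q]))$. Since $v$ is Lipschitz, (5) gives

$$
-KL\tau\le\mathbb E'\Delta_i\le L\tau v(q_i)+o(\tau), \tag{8}
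$$

where $q_i$ is evaluated at the start of the block.

We also have

$$
\Delta_i=X_i+O(\tau),\qquad X_i=\sum_{k=1}^L(-1)^{\chi_{k,i}}\alpha_{k,i},\qquad|\alpha_{k,i}|\le K\sqrt\tau, \tag{9}
$$

with $\alpha_{k,i}$ independent of the seed. In Cases B–D, take $X_i=0$. In Case A, take the first-order term in $T$. It comes only from the transverse part of $H_\Delta$, which changes sign under $\mathcal Z$. Pairwise independence gives

$$
\mathbb E'X_i=0,\qquad\mathbb E'X_iX_j=0\ \ (i\ne j),\qquad\mathbb E'X_i^2\le KL\tau . \tag{10}
$$

By (8)–(10), the conditional mean increment of $(q_i-p_1)^2$ is at most $KL\tau$ for small $T$. Since $ML\tau\le s$, we obtain $\mathbb E(q_i-p_1)^2\le Ks$. Together with $|p_1-p_0|\le Ks$, this gives $\mathbb Ev(q_i)\le v_0+K\sqrt s$. Summing (8) proves the first assertion at the ends of blocks. Within a block, $q_i$ changes only by $O(T)$.

For the second assertion, put $U=m^{-1}\sum_i(q_i-p_1)^2$. By (9), the increments of both $\bar q$ and $U$ have the form

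$$
m^{-1}\sum_i\zeta_iX_i+O(\tau),
$$

where $|\zeta_i|\le2$ and $\zeta_i$ is known at the start of the block. By (10), their conditional variances are at most $KL\tau/m$ for small $T$. The martingale parts of $\bar q$ and $U$ therefore have total variance at most $Ks/m$.

By the maximal inequality, both martingale parts stay within $s^{3/2}$ of zero, except with probability at most $K/(ms^2)$. Outside this exceptional event, $U\le Ks$ at the start of every block, and hence $m^{-1}\sum_iv(q_i)\le v_0+K\sqrt s$. Summing (8) again proves the assertion. ∎

#### 5) Robustness

Take $s$ so small that $Ks^{3/2}\le s^{5/4}$. The level $p_1+sv_0+Ks^{3/2}$ in Lemma 10 is then at most

$$
p_0-2s^{5/4}=p_2-s^{5/4}.
$$

Suppose that a rest begins with the row in $\mathcal Q$. Given the seeds and the record, the state of the row during the rest is the image, under the product of its single-qubit channels, of a state supported on $\mathcal Q$. Apply Lemma 10 and Lemma 8(b), with $A=(I-Z)/2$ and $\kappa=s^{5/4}$. The next cooling overflows with probability at most

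$$
\xi=\frac K{ms^2}+\frac{4(m^{-1}+\delta)}{s^{5/2}}.
$$

Thus the probability of an overflow between $t_0$ and $t$ is at most $J\xi$.

During a service in the modified process, the diagonal measurements leave the mean of $p(\rho_j)$ unchanged until the final unitary. Lemmas 8(a) and 10 therefore give, for every qubit $j$ of the row in the actual process,

$$
\mathbb E\,p(\rho_j(t))\le p_0-2s^{5/4}+\delta+J\xi+O(T).
$$

Choose $\delta$ and then $m$ so that $\delta+J\xi\le s^{5/4}$, and choose $L$ as in step 2. For all sufficiently small $T$, the right side is at most $p_0$. The threshold for $T$ does not depend on $t$, $n$ or $b$, and the construction needs only $n\ge m+2\ell$. ∎

### E. Proof of Theorem 4(iii)

Take any sequence $(n,b)$ with $n\to\infty$. After passing to a subsequence, $\min\{b/n,1\}\to R\in[0,1]$. If $R=0$, part (ii) applies. Suppose that $R>0$. Then $T(b/n)\to T(R)>0$.

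Fix $T<T(R)$, so that $\Lambda(p_R)<p_0$ with $\Lambda$ as in (3). For all uncertainties and all $t\le T$,

$$
p\big(\Phi_t^u(\rho[p_R])\big)\le\Lambda(p_R).
$$

In Case A this follows from the bound $\epsilon$ on the speed of the polar angle. In the other cases it follows by solving (1) with $H_\Delta=0$.

Hence $\rho[p_R]$ is strictly safe for the half-space $\mathcal D=\{\rho:p(\rho)\le p_0\}$. Since $S(\rho)\le h(p(\rho))$,

$$
\mathcal R(T)\le h(\Lambda(p_R))-h(p_R)<h(p_0)-h(p_R)\le R .
$$

Apply Theorem 3(ii) with a rate strictly between $\max\{\mathcal R(T),0\}$ and $R$. For large $n$ it gives a design with $\mathbb E\,p(\rho_j(t))\le p_0$, which is robust in the sense of Definition 2. Letting $T\uparrow T(R)$ and using part (i) completes the proof. ∎

### F. Proof of Proposition 6

(i) After each sample the register is in an eigenstate of the parity. The parity anticommutes with $\sigma_x$ and $\sigma_y$ of every qubit, so every conditional reduced state is diagonal. By the argument following (5), its failure probability increases during one period by at most $\sin^2(\epsilon T/2)=p_0/n$. Sampling does not increase the mean failure probability, and each qubit is returned to $|0\rangle$ every $n$ periods.

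(ii) Apply $H_\Delta=\epsilon I_x$ to every qubit. Along any record, at most $k(\pi/(\epsilon T)+1)$ qubits have been acted on by time $\pi/\epsilon$. All the others are then in $|1\rangle$. Robustness requires

$$
np_0\ge n-k\Big(\frac{\pi}{\epsilon T}+1\Big),
$$

which is the stated bound. ∎

## V. Conclusions

We have studied uncertain quantum systems that share a detector, with control at the sampling instants and robustness in the mean. For convex domains and under strict feasibility, the asymptotic number of bits required per system is the positive part of the minimax entropy gain (2). For the four qubit models of [1], Table 1 gives the optimal period to leading order whenever $b/n\to0$. It does so uniformly in $b$ for closed qubits and for open qubits without Hamiltonian uncertainty.

Three questions remain open: the rate of convergence in $n$, closed forms at positive $b/n$ when Hamiltonian uncertainty and decoherence are both present, and the optimal constant for projective measurements with only single-qubit unitary control.
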